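# A Lower Bound for Empirical MAP with Local Search: Can Randomly Initialized ICM Reach the Local Solution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakajima and Sugiyama (2014) showed that empirical MAP factorization of a fully-observed $L\times M$ matrix with unit noise variance has a local solution that keeps every singular value above $\sqrt{2(L+M)}$. They sought it by iterated conditional modes (ICM) from a standard Gaussian initialization. We prove that block ICM from this initialization, with equal prior variances for the two factors, needs a polynomially stronger signal. Consider a rank-one signal in Gaussian noise, with $L/M\to\alpha\in(0,1)$, and a model with $H$ columns, where $M^\beta\le H\le L$ for a fixed $\beta>0$. With probability tending to one, ICM converges to zero if the largest singular value satisfies $\gamma_1^2\le M^{-\delta}H(L+M)$ for a fixed $\delta>0$. It keeps at least half of the leading component if $\gamma_1^2\ge5H(L+M)$. Its threshold is therefore $H^{1/2+o(1)}$ times the analytic one. For $H=L$, it is $M^{1+o(1)}$ instead of order $M^{1/2}$.

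## 1 INTRODUCTION

Empirical MAP estimation learns the factors of a low-rank model together with one prior variance per column. It selects the rank at roughly the cost of alternating least squares, and has been used for tensors and non-negative matrices (Mørup and Hansen, 2009; Tan and Févotte, 2013). In Gaussian matrix factorization, however, its global solution is always zero (Nakajima and Sugiyama, 2011).

Nakajima and Sugiyama (2014) reconciled these facts by deriving a non-trivial local solution, which resembles the empirical variational Bayesian (VB) solution; see also Nakajima et al. (2019). Their proposal to replace VB by empirical MAP rests on the supposition that local search finds this solution. They supported it by running ICM (Besag, 1986) from random starting points. Can this supposition be turned into a theorem?

This paper shows that it cannot, and determines the loss up to a factor $M^{o(1)}$. We treat fully-observed matrices of comparable dimensions, with one outlying singular value and unit noise variance, and let the number $H$ of columns grow polynomially. Block ICM from the standard Gaussian start then needs a signal about $\sqrt H$ times the analytic threshold. Random initialization spreads the signal over all columns, and they are all pruned before any one of them can collect it. On the same data, a small model can keep the signal while the full model returns zero.

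Related algorithmic work addresses different questions. Giampouras et al. (2017) proved convergence to stationary points for a similar iteration with a group-norm penalty. Rajaraman et al. (2023) showed that unregularized gradient flow spreads a rank-one signal over many columns. In Burer–Monteiro factorization, extra columns improve the landscape (Zhang, 2022). We know of no earlier signal threshold for the empirical MAP iteration.

## 2 BACKGROUND

In this section, we define the estimator and the algorithm, and collect the published results that we use.

### 2.1 Empirical MAP

Let $V\in\mathbb R^{L\times M}$, $L\le M$, have singular values $\gamma_1\ge\dots\ge\gamma_L$ and leading left and right singular vectors $u,v$. Put $D=L+M$. The noise variance is known and equal to one. As in Nakajima and Sugiyama (2014), the $h$-th columns of $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$ have the same prior variance, denoted here by $c_h$. The objective is

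$$\|V-BA^\top\|_{\rm Fro}^2+\sum_{h=1}^H\Big(D\log c_h+\frac{\|Ae_h\|^2+\|Be_h\|^2}{c_h}\Big),\tag{1}$$

where $e_h$ is the $h$-th coordinate vector. Unmarked norms are Euclidean or spectral norms.

**Proposition 1** (Nakajima and Sugiyama, 2014) *The local empirical MAP estimator is the truncated shrinkage SVD that replaces $\gamma_h$ by $\frac12\big(\gamma_h+\sqrt{\gamma_h^2-2D}\big)$ if $\gamma_h^2>2D$, and by zero otherwise.*

### 2.2 Iterated Conditional Modes

Nakajima and Sugiyama (2014) specify their initialization but do not print the updates. We take ICM to mean exact minimization of Eq.(1) over $A$, $B$ and $C=\mathrm{diag}(c_h)$ in turn:

$$\begin{aligned}A_{t+1}&=V^\top B_t(B_t^\top B_t+C_t^{-1})^{-1},\\ B_{t+1}&=VA_{t+1}(A_{t+1}^\top A_{t+1}+C_t^{-1})^{-1},\\ c_{t+1,h}&=(\|A_{t+1}e_h\|^2+\|B_{t+1}e_h\|^2)/D.\end{aligned}\tag{2}$$

We call these updates *sweep $t$*. As in their experiments, $C_0=I$ and $B_0$ has independent $\mathcal N(0,1)$ entries.

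### 2.3 Standard Tools

**Proposition 2**

(a) (Davidson and Szarek, 2001) *For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+y$ of $\sqrt n$, with probability at least $1-2e^{-y^2/2}$.*

(b) (Edelman, 1988) *The smallest singular value of an $L\times L$ standard Gaussian matrix is at least $1/L$ with probability $1-o(1)$.*

(c) (Meckes, 2019) *Under Haar measure on $SO(H)$, a function that is 1-Lipschitz in Frobenius norm deviates from its mean by more than $y$ with probability at most $2e^{-(H-2)y^2/24}$.*

(d) (Mirsky, 1960) *The $\ell_1$ distance between the ordered singular values of two matrices is at most the trace norm of their difference.*

## 3 THEORETICAL ANALYSIS

### 3.1 Threshold of Local Search

Fix constants $\alpha_0>0$, $\beta\in(0,1)$ and $0<p<q<1$. Let $M\to\infty$, and let $V$ be deterministic, with

$$\alpha_0M\le L\le M,\qquad M^\beta\le H\le L,\qquad 2pD\le\gamma_L^2\le\gamma_2^2\le2qD.\tag{3}$$

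Probabilities refer to $B_0$.

**Theorem 1** *Assume (3), and fix $\delta>0$. If $\gamma_1^2\le M^{-\delta}HD$, then with probability $1-o(1)$ the iterates $A_t,B_t,C_t$ of (2) converge to zero as $t\to\infty$.*

**Theorem 2** *Assume (3). If $\gamma_1^2\ge5HD$, then with probability $1-o(1)$,*

$$u^\top B_tA_t^\top v\ge\gamma_1/2\qquad\text{for all }t>\lceil1/\beta\rceil.$$

**Corollary 1** *Let $V=U^*+\mathcal E$, where $\mathcal E$ is standard Gaussian and $U^*$ is deterministic of rank one. Assume $L/M\to\alpha\in(0,1)$ and $M^{1/2+\delta}\le\|U^*\|\le M^{1-\delta}$ for a fixed $\delta\in(0,1/4)$. With probability $1-o(1)$:*

1. *The local empirical MAP estimator has rank one and relative Frobenius error $o(1)$.*
2. *ICM with $H=L$ converges to zero.*
3. *ICM with $H=\lceil M^\delta\rceil$ satisfies $u^\top B_tA_t^\top v\ge\gamma_1/2$ for all large $t$.*

(Proof) We have $\gamma_2\le\|\mathcal E\|$ and $|\gamma_1-\|U^*\||\le\|\mathcal E\|$. Projecting out the right singular vector of $U^*$ bounds $\gamma_L$ below by the smallest singular value of an $L\times(M-1)$ Gaussian matrix. Since $(1+\sqrt\alpha)^2<2(1+\alpha)$, Proposition 2(a) gives (3). The estimator in Proposition 1 therefore has rank one. It is within $O(\sqrt M)$ of $V$ in spectral norm, and hence of $U^*$ in Frobenius norm. The other claims follow from Theorems 1 and 2. □

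The following heuristic explains the scale. If all columns had one common variance $c$, a stationary rank-one fit $\widehat\gamma$ would satisfy $\widehat\gamma=\gamma_1-1/c$ and $c=2\widehat\gamma/(HD)$. This requires $\gamma_1^2\ge2HD$. But Eq.(1) rewards unequal variances, and ICM has of order $\log M$ sweeps in which to amplify their differences. The main task is to show that this amplification is too slow.

### 3.2 Behavior of a Single Sweep

We index half-sweeps by $j$ and write $t=\lfloor j/2\rfloor$. Let $(F_j,V_j,u_j)$ be $(B_t,V^\top,u)$ for even $j$, and $(A_{t+1},V,v)$ for odd $j$. Separate the leading component by

$$V_j=\gamma_1u_{j+1}u_j^\top+V_j^0,\qquad w_j=F_j^\top u_j,\qquad E_j=F_j-u_jw_j^\top.$$

Define

$$Y_j=F_jC_t^{1/2},\quad K_j=Y_j^\top Y_j,\quad \Pi_j=K_j(I+K_j)^{-1},\quad Z_j=V_jY_j(I+K_j)^{-1}.$$

Then $Z_j=F_{j+1}C_t^{-1/2}=u_{j+1}z_j^\top+Z_j^0$, where $z_j=C_t^{-1/2}w_{j+1}$ and $Z_j^0=E_{j+1}C_t^{-1/2}$. Moreover,

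$$Y_{j+1}=Z_j\Lambda_j,\qquad \Lambda_{2t}=C_t,\qquad\Lambda_{2t+1}=(C_tC_{t+1})^{1/2}.\tag{4}$$

Let $\psi(k)=k/(1+k)^2\le1/4$. The range of $F_j$ lies in the row space of $V_j$, so

$$Z_j^\top Z_j\succeq2pD\,\psi(K_j),\qquad Z_j^{0\top}Z_j^0\preceq2qD\,\psi(K_j),\qquad\|z_j\|^2\le\gamma_1^2/4.\tag{5}$$

The variance update splits into a noise part and a signal part:

$$\frac{c_{t+1,h}}{c_{t,h}}=n_{t,h}+s_{t,h},\qquad n_{t,h}=\frac1D\sum_{j=2t}^{2t+1}\|Z_j^0e_h\|^2,\qquad s_{t,h}=\frac1D\sum_{j=2t}^{2t+1}z_{j,h}^2.\tag{6}$$

Bars denote averages over $h$. By Eq.(5), $n_{t,h}\le q$ and $\bar s_t\le\gamma_1^2/(2HD)$.

**Lemma 1** *If $\gamma_1\|C_t\|\le1/2$ for some $t\ge1$, all iterates converge to zero.*

(Proof) We have $F_{j+1}e_h=c_{t,h}V_j(I+Y_jY_j^\top)^{-1}F_je_h$. Thus each half-sweep multiplies column norms by at most $1/2$. Since $\|B_te_h\|^2\le Dc_{t,h}$, we get $c_{t+1,h}\le\frac5{16}c_{t,h}$, and the argument repeats. □

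Apply Proposition 2(a,b) to the first $k$ columns of $B_0$. With probability $1-o(1)$, the $k$-th largest singular value $\mathrm{sv}_k(B_0)$ satisfies, for all $k\le H$,

$$\max\{L^{-1},\sqrt L-\sqrt k-L^{1/4}\}\le\mathrm{sv}_k(B_0)\le3\sqrt L,\quad\text{and}\quad H/2\le\|w_0\|^2\le2H.\tag{7}$$

We assume (7) from now on. Every $F_j$ then has full column rank, and every $w_j$ is nonzero. Below, "const" denotes a positive constant independent of $M$.

### 3.3 Survival of a Strong Signal

(Proof of Theorem 2) Put $y=(C_t^{-1}+E_j^\top E_j)^{-1}w_j$ and $g_j=w_j^\top y$. Then $(F_j^\top F_j+C_t^{-1})y=(1+g_j)w_j$, and hence

$$(1+g_j)F_{j+1}w_j=\gamma_1g_ju_{j+1}+V_j^0E_jy,\qquad\|E_jy\|^2\le g_j.$$

In particular, $w_{j+1}^\top w_j=\gamma_1g_j/(1+g_j)$. As $u^\top B_tA_t^\top v=w_{2t}^\top w_{2t-1}$, it suffices to prove $g_j\ge1$ for all $j\ge2\lceil1/\beta\rceil$.

Let $C'=C_{\lfloor(j+1)/2\rfloor}$. Cauchy–Schwarz gives $(w_{j+1}^\top w_j)^2\le g_{j+1}\,w_j^\top(C'^{-1}+E_{j+1}^\top E_{j+1})w_j$, so

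$$\frac1{g_{j+1}}\le\frac{\gamma_2^2}{\gamma_1^2g_j}+\Big(1+\frac1{g_j}\Big)^2\frac{w_j^\top C'^{-1}w_j}{\gamma_1^2}.\tag{8}$$

By Eq.(2), or by (7) when $j=0$, we have $w_j^\top C'^{-1}w_j\le HD$. Thus $g_j\ge1$ implies $1/g_{j+1}\le2/(5H)+4/5\le1$. It remains to find one $j\le2\lceil1/\beta\rceil$ with $g_j\ge1$.

If $H\ge L/2$, then $g_0\ge\|w_0\|^2/(1+9L)\ge1/40$. Eq.(8) with $\|w_0\|^2\le2H$ gives $1/g_1=o(1)$.

If $H<L/2$, suppose that $g_j<1$ throughout this range. Then $w_jw_j^\top\preceq C_t^{-1}+E_j^\top E_j$. We claim that $C_t\asymp I$ and $B_t^\top B_t\asymp DI$ for $t\le\lceil1/\beta\rceil$, where $\asymp$ denotes two-sided bounds up to constants. This holds at $t=0$ by (7).

Given the claim at $t$, Eq.(5) bounds $A_{t+1}^\top A_{t+1}$ below, and its noise part above, by constant multiples of $I$. The bound on $w_jw_j^\top$ gives $A_{t+1}^\top A_{t+1}\asymp I$. Eq.(5) next bounds $B_{t+1}^\top B_{t+1}$ below, and its noise part above, by constant multiples of $DI$. So $C_{t+1}\succeq\mathrm{const}\cdot I$, and the bound on $w_jw_j^\top$ completes the induction.

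Finally, $w_{j+1}=\gamma_1(F_j^\top F_j+C_t^{-1})^{-1}w_j$ gives $\|w_{2t+2}\|\ge\mathrm{const}\cdot H\|w_{2t}\|$. At $t=\lceil1/\beta\rceil$ we obtain $\|w_{2t}\|\ge\mathrm{const}\cdot M$, contradicting $\|B_t\|=O(\sqrt D)$. □

## 4 PROOF OF THE LOWER BOUND

In this section, we prove Theorem 1. Section 4.1 describes the spectra while the variances are nearly equal. Sections 4.2 and 4.3 show that the variances stay nearly equal as long as noise dominates their update. Section 4.4 shows that collapse follows within a bounded number of further sweeps.

Fix $0<\kappa\le\min(\beta,\delta)/10$, to be decreased at the end. Put

$$\rho_t=\bar c_{t+1}/\bar c_t,\qquad x_t=D\bar c_t^{\,2},\qquad q'=\frac{1+q}2,\qquad T=\Big\lceil\frac{3\log M}{\log(1/q')}\Big\rceil.$$

Call $C_t$ *flat* if $|\log(c_{t,h}/c_{t,k})|\le M^{-\kappa}$ for all $h,k$. Call sweep $t$ *noise-dominated* if $\bar s_t\le M^{-4\kappa}\bar n_t$. We always have $\bar s_t\le M^{-\delta}$, so flatness of $C_t$ implies

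$$\rho_t=(1+o(1))(\bar n_t+\bar s_t)\le q'.\tag{9}$$

### 4.1 Spectra under Flat Variances

Let $\pi_j$ and $\mathrm{var}_j$ be the mean and variance of the eigenvalues of $\Pi_j$. Define

$$\eta_t=\sqrt{1-\pi_{2t}}+\sqrt{\mathrm{var}_{2t+1}},\qquad r_t=\max_{j\in\{2t,2t+1\}}\frac{\|Z_j^0\|^2}{D\bar n_t}.$$

**Lemma 2** *Suppose that $C_0,\dots,C_N$ are flat, sweeps $0,\dots,N-1$ are noise-dominated, and $\bar c_N>M^{-3}$. Let $t_1$ be the first $t\le N$ with $x_t\le\log M$, or $N+1$ if there is none. Uniformly over $B_0$ satisfying (7):*

(a) *For $t\le\min(t_1,N)$, $\bar n_t\ge\mathrm{const}$ and $r_t=O(1)$. Also $\sum_{t<t_1}\eta_t=o(\log M)$.*

(b) *If $t_1\le N$, then $N-t_1=O(\log\log M)$, and $r_t\le\exp(O((\log\log M)^2))$ for $t_1\le t\le N$.*

(Proof) Eq.(9) gives $N<T$.

*Step 1: a scalar recursion.* Let $e^{\lambda_i(t)}$, $1\le i\le H$, be the singular values of $Y_{2t+1}$. Write $\langle\cdot\rangle$ for the average over $i$, and put $\varphi(\lambda)=\log(2\cosh\lambda)$.

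For $t<N$, write $Y_{2t+1}=QK_{2t+1}^{1/2}$ with $Q^\top Q=I$, and set

$$\Psi=\psi(K_{2t+1})^{1/2},\qquad\Sigma=Q^\top V^\top VQ\succeq2pDI,\qquad J=V^\top VQ\Sigma^{-1}.$$

The eigenvalues of $\Psi$ are $e^{-\varphi(\lambda_i(t))}$. Two applications of Eq.(4) give $Y_{2t+2}=VQ\Psi\Lambda_{2t+1}$ and

$$Y_{2t+3}=J\big(\Psi+\Lambda_{2t+1}^{-2}\Psi^{-1}\Sigma^{-1}\big)^{-1}(C_{t+1}C_t^{-1})^{1/2}.$$

Since $Q^\top J=I$, we have $J^\top J\succeq I$. Multiplication by $J$ therefore decreases no singular value, and it increases the sum of their logarithms by $\frac12\log\det J^\top J$. By flatness and Proposition 2(d), we can label the singular values at time $t+1$ so that

$$e^{-\lambda_i(t+1)}=\rho_t^{-1/2}e^{-\Delta_{i,t}}\big(e^{-\varphi(\lambda_i(t))}+\zeta_{i,t}\big),\tag{10}$$

where $\Delta_{i,t}\ge-O(M^{-\kappa})$ and

$$\langle|\Delta_{i,t}|\rangle\le\frac{\log\det J^\top J}{2H}+O(M^{-\kappa}),\qquad\langle|\zeta_{i,t}|\rangle=O\Big(\frac{\langle\cosh\lambda_i(t)\rangle}{x_t\rho_t}\Big).$$

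Put $\chi_k=\log\det(B_0^\top(VV^\top)^kB_0)$. Since $Q$ spans the range of $V^\top(VV^\top)^tB_0$,

$$\log\det J^\top J=\chi_{2t+3}-2\chi_{2t+2}+\chi_{2t+1}.$$

By the Cauchy–Binet formula, $\chi_k$ is convex in $k$. Its increments lie between $H\log\gamma_L^2$ and $\log\gamma_1^2+(H-1)\log\gamma_2^2$. Its second differences thus sum to $O(H)$, and $\sum_{t<N}\langle|\Delta_{i,t}|\rangle=O(1)$.

*Step 2: most singular values stay bounded.* Let $\underline\rho>0$ be a constant. Suppose that $t_2\le\min(t_1,N)$ and $\rho_t\ge\underline\rho$ for all $t<t_2$.

We have $\langle e^{2\lambda_i(t)}\rangle=\|Z_{2t}C_t\|_{\rm Fro}^2/H=O(x_t)$. By (5) and (7), $e^{-\lambda_i(0)}=O(\sqrt{x_0})$. Induction with Eq.(10) now gives, for $t<t_2$,

$$\langle|\zeta_{i,t}|\rangle=O(\underline\rho^{-1}x_t^{-1/2}),\qquad\langle e^{-\lambda_i(t+1)}\rangle\le\underline\rho^{-1/2}.$$

Here $x_t>\log M$ and $x_{t+1}\le q'^2x_t$. Hence $\sum_{t<t_2}\langle|\zeta_{i,t}|\rangle=O((\log M)^{-1/2})$.

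Call an index $i$ *$b$-good* if

$$|\lambda_i(0)|\le b,\qquad\sum_{t<t_2}|\Delta_{i,t}|\le b,\qquad\sum_{t<t_2}|\zeta_{i,t}|\le(\log M)^{-1/4}.$$

By Eq.(5), $K_1$ lies between two constant multiples of $D\psi(K_0)$, up to a rank-one term. By (7) and Markov's inequality, the fraction of indices that are not $b$-good is therefore at most $\epsilon(b)+o(1)$. Here $\epsilon(b)\to0$ as $b\to\infty$, independently of $\underline\rho$. Fix $b_0$ such that at least half of the indices are $b_0$-good, and fix one such index $i_0$.

We claim that, for each fixed $b\ge b_0$, every $b$-good $\lambda_i(t)$ is bounded for $t\le t_2$, by a constant independent of $\underline\rho$. We argue by induction on $t$. As long as these values are bounded, the $\zeta$ terms contribute $o(1)$ in total, so Eq.(10) reads

$$\lambda_i(t+1)=\varphi(\lambda_i(t))+\tfrac12\log\rho_t+\Delta'_{i,t},\qquad\sum_t|\Delta'_{i,t}|\le b+1.\tag{11}$$

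Since $\varphi$ is 1-Lipschitz, $|\lambda_i-\lambda_{i_0}|\le4b+2$. Using this for the $b_0$-good indices, together with Eqs.(5) and (9),

$$\rho_t\ge p\,\langle e^{-2\varphi(\lambda_i(t))}\rangle\ge\mathrm{const}\cdot e^{-2\varphi(\lambda_{i_0}(t))}.\tag{12}$$

Thus $\lambda_{i_0}(t+1)\ge-\mathrm{const}$. Also, $\varphi(\lambda)+\frac12\log q'\le\lambda$ for large $\lambda$, so

$$\lambda_{i_0}(t+1)\le\max\{\lambda_{i_0}(t),\mathrm{const}\}+|\Delta'_{i_0,t}|.$$

These constants depend only on $p,q,b_0$. This closes the induction.

Eq.(12) now bounds $\rho_t$ below for all $t\le t_2$, by a constant independent of $\underline\rho$. Take $\underline\rho$ to be this constant. We can then increase $t_2$ one step at a time from $0$ to $\min(t_1,N)$. Eqs.(9) and (5) give $\bar n_t\ge\mathrm{const}$ and $r_t=O(1)$.

*Step 3: contraction.* On bounded intervals, $\varphi$ is a strict contraction. So Eq.(11) gives $\sum_{t<t_1}|\lambda_i(t)-\lambda_{i_0}(t)|=O_b(1)$ for $b$-good $i$. Consequently,

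$$\sum_{t<t_1}\mathrm{var}_{2t+1}\le O_b(1)+(\epsilon(b)+o(1))T.$$

For $t+1<t_1$, the eigenvalues of $K_{2t+2}$, suitably labeled, are at least $\mathrm{const}\cdot x_te^{-2\varphi(\lambda_i(t))}$. Hence $1-\pi_{2t+2}\le\epsilon(b)+o(1)$. Since $b$ is arbitrary, Cauchy–Schwarz proves (a).

*Step 4: the remaining sweeps.* Put $\theta_j=\|E_jC_t^{1/2}\|^2$, $\xi_{2t}=x_t$ and $\xi_{2t+1}=x_t\rho_t$. From $\|Z_j^0\|^2\le2D\min(1,\theta_j)$ and Eq.(4),

$$\theta_{j+1}\le3\xi_j\min(1,\theta_j).\tag{13}$$

For $1\le t<N$, it follows that $\rho_t\le2\bar n_t=O(x_{t-1})$, and so $x_{t+1}=O(x_{t-1}^3)$. By Eq.(9), $x_t$ falls below any fixed constant within $O(\log\log M)$ sweeps after $t_1$. It then decays doubly exponentially. Since $x_N>M^{-6}$, this gives $N-t_1=O(\log\log M)$.

Let $\mu_j$ be the $(\lfloor H/2\rfloor-j)$-th largest eigenvalue of $K_j$. Step 2 gives $\mu_{2t_1+1}\ge\mathrm{const}$. For $j\ge2t_1+1$, all eigenvalues of $K_j$ except the largest are at most $\theta_j\le3\log M$. So $\psi(K_j)$ has at least $\lfloor H/2\rfloor-j-1$ eigenvalues above $\mathrm{const}\cdot\mu_j/\log^2M$. By Eqs.(4), (5) and rank-one interlacing,

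$$\mu_{j+1}\ge\mathrm{const}\cdot\frac{\xi_j\mu_j}{\log^2M},\qquad\bar n_t\ge\mathrm{const}\cdot\frac{\mu_j}{\log^2M}.$$

With Eq.(13), $\theta_j/\mu_j$ grows by a factor $O(\log^2M)$ per half-sweep. Since $\|Z_j^0\|^2/(D\bar n_t)=O(\log^2M)\,\theta_j/\mu_j$, part (b) follows. □

### 4.2 Symmetry of the Initialization

The law of $B_0$ is that of $\bar BO$, where $\bar B$ is Gaussian and $O$ is an independent Haar element of $SO(H)$. Fix $\bar B$ satisfying (7). All iterates are then smooth functions of $O$. We write $\partial$ for the derivative along $Oe^{s\Omega}$, where $\Omega$ is any skew matrix with $\|\Omega\|_{\rm Fro}=1$. Bounds involving $\partial$ are uniform in $\Omega$. Put $\ell=\log^2M$.

We will only have derivative bounds on part of $SO(H)$. The next lemma allows for this. Its proof adapts the Maurey–Pisier interpolation argument (Pisier, 1986).

**Lemma 3** *Let $\mathcal F$ be a fixed family of at most $\exp(\log^3M)$ smooth real functions on $SO(H)$. Let $\mathcal P$ consist of all rotations by multiples of $\pi/2$ in a coordinate plane. With probability $1-o(1)$, there is a compact set $\mathcal S\supseteq\{OP:P\in\mathcal P\}$ such that*

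$$\max_{\mathcal S}f-\min_{\mathcal S}f\le\ell H^{-1/2}\sup_{\mathcal S}|\partial f|\qquad\text{for all }f\in\mathcal F.\tag{14}$$

(Proof) Draw an independent Haar element $O'$. For each $P$, let $\Omega_P$ be the principal logarithm of $(OP)^\top O'$. Let $\mathcal S$ be the union of the paths $O_s=OPe^{s\Omega_P}$, $0\le s\le1$, which all end at $O'$.

The matrix $\Omega_P$ is independent of $O$, has a conjugation-invariant law, and has norm at most $\pi$. In particular, each $O_s$ is Haar and independent of $\Omega_P$. For $\|G\|_{\rm Fro}\le1$, the function $W\mapsto\mathrm{tr}(G^\top W\Omega_PW^\top)$ on $SO(H)$ is $2\pi$-Lipschitz with mean zero.

Let $G_s$ be the gradient of $f$ at $O_s$, viewed as a skew matrix and normalized to unit Frobenius norm, or zero if it vanishes. Proposition 2(c) gives $\mathbb E\exp(\mathrm{const}\cdot H\,\mathrm{tr}(G_s^\top\Omega_P)^2)\le2$. By Jensen's and Markov's inequalities,

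$$\int_0^1|\mathrm{tr}(G_s^\top\Omega_P)|\,ds\le\frac{\ell}{2\sqrt H},$$

except with probability $2e^{-\mathrm{const}\cdot\ell^2}$. A union bound over $f$ and $P$ completes the proof. □

Define diagonal matrices $G_j^\pm$ by $(\Lambda_j/\det(\Lambda_j)^{1/H})^{\pm1}=I+\ell^{-2}G_j^\pm$. We call $G_j^\pm$ and $I-2\Pi_j$ *letters*, and their products *words*.

We now fix $\mathcal F$. Take as inputs the iterates and letters up to sweep $2T$, together with $V,u,v,\gamma_1,H,D,\pm1$ and identity matrices. Consider formulas with at most $\ell$ operations, each a sum, product, transpose, inverse, square root, logarithm, trace or diagonal part. Let $\mathcal F$ consist of all entries of such formulas that are smooth on $SO(H)$. Its size is at most $M^2(\log M)^{O(\ell)}\le\exp(\log^3M)$. It contains every function to which we apply Eq.(14).

Fix $\mathcal S$ as in Lemma 3. The rest of the proof is deterministic, and estimates hold throughout $\mathcal S$.

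Replacing $O$ by $OP$, $P\in\mathcal P$, replaces $F_j$ by $F_jP$ and $C_t$ by $P^\top C_tP$. Thus Eq.(14) has two consequences.

- **(S1)** If a vector is *equivariant*, meaning $y(OP)=P^\top y(O)$, each coordinate takes opposite values on $\mathcal S$. Hence $\|y\|_\infty\le\ell H^{-1/2}\sup_{\mathcal S}\|\partial y\|$.
- **(S2)** If $f_1,\dots,f_H$ are permuted along with the columns, then $|f_h-f_k|\le2\ell H^{-1/2}\max_i\sup_{\mathcal S}|\partial f_i|$.

### 4.3 The Noise-Dominated Stage

In this subsection, $f\lesssim g$ means $f\le M^{o(1)}g$.

Put $\varepsilon_t=C_t^{-1}\partial C_t$, $d_{2t}=\varepsilon_t$ and $d_{2t+1}=(\varepsilon_t+\varepsilon_{t+1})/2$. Differentiation gives $\partial Y_j=Y_jX_j$ and $\partial Z_j=Z_jX_j'$, where

$$X_0=\Omega,\qquad X_j'=\mathcal T_j(X_j),\qquad X_{j+1}=\Lambda_j^{-1}X_j'\Lambda_j+d_j,\tag{15}$$

and $\mathcal T_j(X)=X-(X+X^\top)\Pi_j$. It also gives

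$$\partial\Pi_j=(I-\Pi_j)X_j^\top\Pi_j+\Pi_jX_j(I-\Pi_j).\tag{16}$$

Write $X^+$ and $X^-$ for the symmetric and skew parts of $X$. With $\Theta=I-2\Pi_j$, which has norm at most one,

$$\mathcal T_j(X)^+=\tfrac12(X^+\Theta+\Theta X^+),\qquad\mathcal T_j(X)^-=X^-+\tfrac12(X^+\Theta-\Theta X^+).\tag{17}$$

We will propagate the bound

$$\|\varepsilon_t\|_{\rm Fro}\le\sqrt HM^{-2\kappa}\quad\text{on }\mathcal S,\text{ for all }t\le N.\tag{18}$$

By (S2), it makes $C_0,\dots,C_N$ flat. Let $\mathcal X$ consist of $X_j,X_j'$ and their transposes, for $j\le2N+1$.

**Lemma 4** *Assume (18), with $N\le T$. Then $\|X\|_{\rm Fro}\lesssim\sqrt HM^{-2\kappa}$ for $X\in\mathcal X$. Further, let $y$ be a smooth equivariant vector given by a formula of bounded length. Suppose that, for some number $b$,*

$$\|y\|\le b,\qquad\|\partial y\|\le b+\max_{X\in\mathcal X}\|Xy\|\qquad\text{on }\mathcal S.$$

*Then $\|y\|_\infty\lesssim b/\sqrt H$, and $\|Xy\|\lesssim b$ for $X\in\mathcal X$.*

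(Proof) All letters built from $C_0,\dots,C_N$ and $\Pi_0,\dots,\Pi_{2N+1}$ have norm at most one. We use only these letters.

Consider maps that send $X$ to a linear combination of terms $Q_1XQ_2$ and $Q_1X^\top Q_2$, with words $Q_1,Q_2$. Call the sum of the absolute coefficients the *weight*. By Eq.(17), any composition of consecutive maps $\mathcal T_j$ has weight $O(T)$. Each conjugation in Eq.(15) is the identity plus a map of weight at most $3\ell^{-2}$. Expanding in these perturbations changes the bound by a factor $\sum_kO(T^2\ell^{-2})^k=O(1)$.

Every $X\in\mathcal X$ is therefore a combination of terms $Q_1\Omega Q_2$ and $Q_1d_iQ_2$, $i\le2N$, with total weight $O(T^2)=O(\ell)$. The words have length at most some $k_0=O(T)$. This proves the first claim.

Let $\tau(k)$ be the supremum of $\|Qy\|_\infty$ over $\mathcal S$ and over words of length at most $k$. Clearly $\tau(k)\le b$. For such a word, the expansion gives

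$$\|XQy\|\lesssim b+\sqrt HM^{-2\kappa}\tau(k+k_0).\tag{19}$$

For $k=O(\log M)$, the same bound holds for $\|\partial(Qy)\|$. This follows from the product rule, Eq.(16), and the fact that $\partial G_j^\pm$ is diagonal with Frobenius norm $O(\ell^2\sqrt HM^{-2\kappa})$. Now (S1) yields

$$\tau(k)\le M^{o(1)}b/\sqrt H+M^{-\kappa}\tau(k+k_0).$$

Iterating $\lceil1/\kappa\rceil$ times gives $\tau(k_0)\lesssim b/\sqrt H$. Eq.(19) with the empty word finishes the proof. □

Let $t_*$ be the first $t$ such that, at some point of $\mathcal S$, either $\bar c_t\le M^{-3}$ or sweep $t$ is not noise-dominated.

**Lemma 5** *We have $t_*\le T$, and (18) holds with $N=t_*$.*

(Proof) Since $\varepsilon_0=0$, (18) holds for $N=0$. Assume it for some $N<t_*$. Then $N<T$ by Eq.(9), and Lemma 2 applies at every point of $\mathcal S$. Let $t\le N$ and $j\in\{2t,2t+1\}$.

*Step 1: all columns behave alike.* Since $\partial z_j=X_j'^\top z_j$, Lemma 4 applies to $z_j/\|z_j\|$. It gives

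$$\|z_j\|_\infty\lesssim\|z_j\|/\sqrt H,\qquad\|\partial z_j\|\lesssim\|z_j\|.\tag{20}$$

Hence $s_{t,h}\lesssim\bar s_t$ and $\big(\sum_h|\partial s_{t,h}|^2\big)^{1/2}\lesssim\sqrt H\,\bar s_t$. For the noise part,

$$\partial n_{t,h}=\frac2D\sum_j(Z_j^0e_h)^\top Z_j^0X_j'e_h,\qquad|\partial n_{t,h}|\le2r_t\bar n_t\sum_j\|X_j'e_h\|.\tag{21}$$

Lemma 2 gives $r_t\lesssim1$. By Lemma 4 and Eq.(16), the functions $n_{t,h}/\bar n_t$ and $\|(\Pi_j-\pi_jI)e_h\|^2$ have derivatives $\lesssim\sqrt HM^{-2\kappa}$. Thus (S2) gives

$$n_{t,h}=(1+o(1))\bar n_t,\qquad\|(\Pi_j-\pi_jI)e_h\|\le\tilde\eta_t:=\eta_t+M^{-\kappa/2}.\tag{22}$$

Here we used $\mathrm{var}_{2t}\le1-\pi_{2t}$.

*Step 2: derivatives grow slowly.* Fix a point of $\mathcal S$. Split $X_j=S_j+W_j$ and $X_j'=S_j'+W_j'$, where $S_j,S_j'$ are the diagonal matrices defined by

$$S_0=0,\qquad S_j'=(1-2\pi_j)S_j,\qquad S_{j+1}=S_j'+d_j.$$

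The remainders satisfy

$$W_0=\Omega,\qquad W_j'=\mathcal T_j(W_j)-2S_j(\Pi_j-\pi_jI),\qquad W_{j+1}=\Lambda_j^{-1}W_j'\Lambda_j.$$

Let $\mathbf m_t=(m_1,m_2,m_3,m_4)^\top$ list the Frobenius norms of $W_{2t}^+$, $W_{2t}^-$, $\varepsilon_t-S_{2t}$ and $\varepsilon_t$. Let $m$ be their sum, and put $f=\sqrt HM^{-3\kappa}\ge1$. By Eq.(6), the entries of $\varepsilon_{t+1}-\varepsilon_t$ are

$$\frac{\partial n_{t,h}+\partial s_{t,h}}{n_{t,h}+s_{t,h}}.$$

Step 1 and noise domination bound the Frobenius norm of the $\partial s$ contribution by $f$.

Suppose first that $t<t_1$. Since $\psi(K_{2t})\preceq I-\Pi_{2t}$, Eqs.(5) and (22) give $\|Z_{2t}^0e_h\|^2/D=O(\tilde\eta_t)$. As $n_{t,h}\ge\mathrm{const}$, the term $\|Z_{2t+1}^0e_h\|^2/D$ is a fraction $1-O(\tilde\eta_t)$ of $n_{t,h}+s_{t,h}$. Substituting the splitting into Eq.(21), we obtain, with errors in Frobenius norm,

$$\begin{aligned}S_{2t+1}&=\varepsilon_t-S_{2t}+O(\tilde\eta_tm),\\ \varepsilon_{t+1}-\varepsilon_t&=2S_{2t+1}'+O(m_1+m_2+\tilde\eta_tm+f).\end{aligned}$$

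The leading term now cancels:

$$\varepsilon_{t+1}-S_{2t+2}=\tfrac12(\varepsilon_{t+1}-\varepsilon_t)-S_{2t+1}'=O(m_1+m_2+\tilde\eta_tm+f).$$

Eqs.(17), (22) and flatness control $W$. Together, these estimates give a constant $a$ such that, entrywise,

$$\mathbf m_{t+1}\le\begin{pmatrix}1&0&0&0\\a&1&0&0\\a&a&0&0\\a&a&a&1\end{pmatrix}\mathbf m_t+a(\tilde\eta_tm+f)\mathbf 1.$$

For $t=N$ we need only the last row, which does not use flatness of $C_{N+1}$.

For every $\vartheta>0$, this triangular matrix has norm at most $1+\vartheta$ in a suitable weighted $\ell_1$ norm. The amplification over any range of sweeps before $t_1$ is therefore at most

$$O_\vartheta(1)\exp\Big(\vartheta T+O_\vartheta(1)\sum_{t<t_1}\tilde\eta_t\Big).$$

By Lemma 2(a), and since $\vartheta$ is arbitrary, it is $M^{o(1)}$.

For $t\ge t_1$, Eqs.(21) and (22) give $\|\mathbf m_{t+1}\|_1=O((1+r_t)m+f)$. By Lemma 2(b), these sweeps amplify by at most $\exp(O((\log\log M)^3))=M^{o(1)}$.

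Since $\|\mathbf m_0\|_1=1$, we conclude that $\|\varepsilon_{N+1}\|_{\rm Fro}\lesssim f$. This proves (18) for $N+1$. □

### 4.4 The Final Stage

By (18) and (14), $\log\bar c_{t_*}$ varies by $o(1)$ on $\mathcal S$. If $\bar c_{t_*}\le M^{-3}$ somewhere, Lemma 1 applies everywhere on $\mathcal S$, and we are done.

Otherwise, Lemmas 2 and 4 and Eqs.(20), (21) hold with $N=t_*$. They show that $\log\bar s_{t_*}$ and $\log\bar n_{t_*}$ have derivatives at most $M^{o(1)}$. Sweep $t_*$ fails to be noise-dominated somewhere, so Eq.(14) gives

$$\bar s_{t_*}\ge\tfrac12M^{-4\kappa}\bar n_{t_*}\quad\text{throughout }\mathcal S.\tag{23}$$

Thus $\bar n_{t_*}=o(1)$, and Lemma 2(a) forces $x_{t_*}\le\log M$.

The variances may now become unequal. We show that the signal nevertheless stays spread over the columns for $\lceil6/\delta\rceil$ further sweeps, unless Lemma 1 applies sooner. From here on, $\lesssim$ allows a factor $M^{O(\kappa)}$, and $\approx$ means that both $\lesssim$ and $\gtrsim$ hold. The number of estimates below depends only on $\delta$, and so does the constant in $O(\kappa)$. We choose $\kappa$ so small that all these factors are at most $M^{\delta/2}$.

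All scalars below are invariant under $\mathcal P$, and all vectors and $H\times H$ matrices are equivariant. They are given by formulas of bounded length. We use the following terms.

- A positive scalar $f$ is *slow* if $|\partial\log f|\lesssim1$.
- A scalar or vector $y$ is *regular* if $\|y\|+\|\partial y\|\lesssim1$. By (S1), a regular vector satisfies $\|y\|_\infty\lesssim H^{-1/2}$.
- A matrix $P$ is *regular* if $\|P\|\lesssim1$, $\|\partial P\|_{\rm Fro}\lesssim\sqrt H$, and both $P$ and $P^\top$ send regular vectors to regular vectors.

Sums, products, inner products, outer products and normalized traces preserve regularity. Sums, products and fixed real powers preserve slowness. A slow scalar $\lesssim1$ is regular, and a regular scalar $\gtrsim1$ is slow. We need two more rules.

**(R1)** A diagonal matrix satisfying the two norm bounds is regular, because $\|(\partial P)y\|\le\|\partial P\|_{\rm Fro}\|y\|_\infty$. This covers the diagonal part of a regular matrix, and $H\,\mathrm{diag}(y_h^2)$ for a regular vector $y$.

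**(R2)** If $P$ is regular and $\|P\|\le M^{-\delta/2}$, then $(I+P)^{-1}$ is regular. Indeed, the first $\lceil1/\delta\rceil+1$ terms of the Neumann series are regular, and the remainder and its derivative have norm $\lesssim1$.

Define

$$\omega_j=\|w_j\|,\qquad\hat w_j=w_j/\omega_j,\qquad\hat C_t=C_t/\bar c_t,\qquad\nu_t=\bar c_t\sqrt{D\bar n_{t_*}/\bar c_{t_*}},$$

$$R_j=\bar c_t^{-1}(C_t^{-1}+E_j^\top E_j)^{-1},\qquad a_j=\hat w_j^\top R_j\hat w_j,\qquad\Gamma_{j,k}=E_j^\top(V_j^{0\top}V_j^0/D)^kE_j,$$

where $t=\lfloor j/2\rfloor$ in $R_j$. The Sherman–Morrison formula gives

$$w_{j+1}=\frac{\gamma_1\bar c_t\omega_j}{1+\bar c_t\omega_j^2a_j}R_j\hat w_j,\qquad\Gamma_{j+1,k}=x_t\tilde R_j\Gamma_{j,k+1}\tilde R_j,\tag{24}$$

$$\text{where}\quad\tilde R_j=R_j-\frac{\bar c_t\omega_j^2}{1+\bar c_t\omega_j^2a_j}R_j\hat w_j\hat w_j^\top R_j.$$

Note that $R_j\preceq\hat C_t$. Whenever $\|\hat C_t\|\lesssim1$ and $a_j\gtrsim1$, it follows that

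$$\hat w_j^\top\hat w_{j+1}\gtrsim1,\qquad\omega_{j+1}\approx\frac{\gamma_1\bar c_t\omega_j}{1+\bar c_t\omega_j^2}.\tag{25}$$

**Lemma 6** *Let $t_*\le t\le t_*+\lceil6/\delta\rceil$. Unless Lemma 1 applies throughout $\mathcal S$ at some time up to $t$, the following hold:*

(i) *$\hat C_t$ is regular, $\bar c_t$ is slow, and $\bar c_t\le M^{-(t-t_*)\delta/2}\bar c_{t_*}$.*

(ii) *For $j\in\{2t+1,2t+2\}$ and bounded $k$, $\hat w_j$ and $\Gamma_{j,k}/\nu_t^2$ are regular, and $\omega_j$ is slow.*

(iii) *$\omega_{2t+1}^2+\omega_{2t+2}^2\gtrsim H\nu_t^2$.*

(iv) *$a_{2t+1}\gtrsim1$.*

(Proof) *The case $t=t_*$.* Item (i) follows from (18) and (R1), which also make $\hat C_t^{1/2}$ regular. Eq.(20) gives the claims about $w_j=C_t^{1/2}z_{j-1}$.

Write $\Gamma_{j,k}/\nu_t^2=\hat C_t^{1/2}\Gamma\hat C_t^{1/2}$. Then $\|\Gamma\|\le2^kr_t\lesssim1$, and

$$\partial\Gamma=X_{j-1}'^\top\Gamma+\Gamma X_{j-1}'-\Gamma\,\partial\log\bar n_t.$$

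This gives $\|\partial\Gamma\|_{\rm Fro}\lesssim\sqrt H$. For a regular vector $y$, Lemma 4 gives $\|X_{j-1}'y\|\lesssim1$. The vector $\Gamma y$ therefore satisfies the hypothesis of Lemma 4, and a second application shows that it is regular. This proves (ii).

Item (iii) is Eq.(23). Item (iv) follows from flatness and $\theta_{2t_*+1}\le3\log M$, which is a consequence of Eq.(13).

*From $t$ to $t+1$: the variances.* Put $\omega^2=\omega_{2t+1}^2+\omega_{2t+2}^2$. By Eq.(2),

$$\frac{HD}{\omega^2}C_{t+1}=\sum_{j=2t+1}^{2t+2}\Big(\frac{\omega_j^2}{\omega^2}H\,\mathrm{diag}(\hat w_{j,h}^2)+\frac H{\omega^2}\mathrm{diag}(\Gamma_{j,0})\Big).\tag{26}$$

By (ii), (iii) and (R1), this matrix is regular. Its normalized trace is at least one. So $\hat C_{t+1}$ is regular, and $\bar c_{t+1}\approx\omega^2/(HD)$ is slow. Eq.(5) gives $\omega^2\lesssim\gamma_1^2\bar c_t$, whence

$$\rho_t\lesssim\frac{\gamma_1^2}{HD}\le M^{-\delta}.$$

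This proves (i) at $t+1$.

By Eq.(14), the slow scalar $\bar c_{t+1}$ varies by a factor $1+o(1)$ on $\mathcal S$. Since $\|\hat C_{t+1}\|\lesssim1$, either Lemma 1 applies throughout $\mathcal S$, or $\gamma_1\bar c_{t+1}\gtrsim1$ throughout $\mathcal S$. Assume the latter.

*The two half-sweeps.* Let $y=\hat w_{2t+2}$. For both values of $j$ in Eq.(26), Cauchy–Schwarz and Eq.(25) give

$$H\sum_h\hat w_{j,h}^2y_h^2\ge(\hat w_j^\top y)^2\gtrsim1.$$

Hence $y^\top\hat C_{t+1}y\gtrsim1$. Also, $\bar c_{t+1}\nu_t^2\le\rho_tx_{t_*}\lesssim M^{-\delta}$. By (R2),

$$R_{2t+2}=(I+C_{t+1}\Gamma_{2t+2,0})^{-1}\hat C_{t+1}$$

is regular, and it satisfies $R_{2t+2}\succeq\hat C_{t+1}/2$. Thus $a_{2t+2}\gtrsim1$, and $\tilde R_{2t+2}$ is regular. Since $x_{t+1}\nu_t^2/\nu_{t+1}^2=x_t\lesssim1$, Eq.(24) proves (ii) for $j=2t+3$.

In the same way, $R_{2t+3}$ is regular and $R_{2t+3}\succeq\hat C_{t+1}/2\succeq R_{2t+2}/2$. The vector $\hat w_{2t+3}$ is obtained from $\hat w_{2t+2}$ by one power iteration with $R_{2t+2}$, which does not decrease the Rayleigh quotient. So $a_{2t+3}\ge a_{2t+2}/2$, proving (iv). Eq.(24) and $x_{t+1}\lesssim1$ then prove (ii) for $j=2t+4$.

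*The signal norm.* For $j\in\{2t+1,2t+2\}$, two applications of Eq.(25) give

$$\frac1{\omega_{j+2}}\lesssim\frac1{\gamma_1^2\bar c_{t+1}^{\,2}\omega_j}+\frac{\omega_j}{\gamma_1^2\bar c_{t+1}}+\frac1{\omega_j}\lesssim\frac1{\rho_t\omega_j}.$$

The last step uses $\gamma_1\bar c_{t+1}\gtrsim1$ and $\omega_j^2\lesssim\gamma_1^2\bar c_t$. Since $\nu_{t+1}=\rho_t\nu_t$, item (iii) follows. □

(Proof of Theorem 1) If Lemma 1 has not applied earlier, Lemma 6(i) gives $\bar c_t\le M^{-3}$ at $t=t_*+\lceil6/\delta\rceil$. Then $\gamma_1\|C_t\|\le DH\bar c_t\le1/2$, so Lemma 1 applies at this time. The iterates therefore converge to zero at every point of $\mathcal S$, including $O$. The events in (7) and Lemma 3 have probability $1-o(1)$. □

## 5 CONCLUSION

Under (3) and with unit noise variance, the iteration (2) from a standard Gaussian start has signal threshold $\sqrt{H(L+M)}\,M^{o(1)}$. The analytic threshold $\sqrt{2(L+M)}$ thus cannot be extended to a guarantee for this algorithm, even with any fixed number of random restarts. This is consistent with the fully-observed synthetic experiments of Nakajima and Sugiyama (2014). Their signals have several singular values of order $\sqrt{LM}$, which is outside the range of Theorem 1.

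Our results do not cover data-dependent initialization, gradient methods, or the iterations for partially Bayesian and VB learning. The thresholds of those methods, and the exact size of the factor $M^{o(1)}$, are left open.

## References

J. Besag. On the statistical analysis of dirty pictures. *Journal of the Royal Statistical Society B*, 48:259–302, 1986.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications*, 9:543–560, 1988.

P. V. Giampouras, A. A. Rontogiannis, and K. D. Koutroumbas. Alternating iteratively reweighted minimization algorithms for low-rank matrix factorization. arXiv:1710.02004, 2017.

E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

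L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11:50–59, 1960.

M. Mørup and L. K. Hansen. Automatic relevance determination for multi-way models. *Journal of Chemometrics*, 23:352–363, 2009.

S. Nakajima and M. Sugiyama. Theoretical analysis of Bayesian matrix factorization. *Journal of Machine Learning Research*, 12:2583–2648, 2011.

S. Nakajima and M. Sugiyama. Analysis of empirical MAP and empirical partially Bayes: Can they be alternatives to variational Bayes? In *Proc. of AISTATS*, pages 20–28, 2014.

S. Nakajima, K. Watanabe, and M. Sugiyama. *Variational Bayesian Learning Theory*. Cambridge University Press, 2019.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

N. Rajaraman, Devvrit, A. Mokhtari, and K. Ramchandran. Greedy pruning with group lasso provably generalizes for matrix sensing. arXiv:2303.11453, 2023.

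V. Y. F. Tan and C. Févotte. Automatic relevance determination in nonnegative matrix factorization with the β-divergence. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35:1592–1605, 2013.

R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.
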